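\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\trace}{Trace}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumptions}{Assumptions}[section]

\begin{document}
\title{Moment Expansions of the Energy Distance to All Orders,\\ with Sharp Remainders in Scale and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
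\maketitle

\begin{abstract}
Langmore gave a two-term moment expansion of the squared energy distance between nearby distributions of large scale $\lambda$. His remainder depends on the dimension $d$ in an unspecified way. We prove an expansion of every order $k$, in the form of one inequality that holds in all dimensions and needs only $k+1$ moments. For weakly dependent coordinates each order gains a factor $1/(\lambda d^{1/4})$, so either large scale or large dimension is enough. At every order, the remainder is optimal in $\lambda$ and $d$ simultaneously. It follows that the explicit mean and covariance formula holds in high dimension without spherical symmetry or large scale. We also determine the order of the largest energy distance between isotropic log-concave distributions with $k$ matching moments. For $k\ge4$ it exceeds the known bound for independent coordinates.
\end{abstract}

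\section{Introduction}

Suppose a forecast $X\in\R^d$ is trained against ground truth $Y$ using the energy score~\cite{GR}. On average, training then minimizes the squared energy distance
\begin{align*}
\D^2(X,Y):=\E\|X-Y\|-\tfrac12\E\|X-X'\|-\tfrac12\E\|Y-Y'\|,
\end{align*}
where primes denote copies and all four vectors are independent. Let $F,G$ be the characteristic functions of $X,Y$, and let $\theta$ be uniform on $\mathbb S^{d-1}$. In polar coordinates, the Fourier representation~\cite{SR} reads $\D=\|F-G\|_\calH$, where
\begin{align}\label{eq:norm}
\|f\|_\calH^2:=\gamma_d\int_0^\infty\E|f(r\theta)|^2\frac{\dd r}{r^2},
\qquad
\gamma_d:=\frac{\mathrm{Vol}(\mathbb S^{d-1})}{\mathrm{Vol}(\mathbb S^{d})}=\sqrt{\frac d{2\pi}}\,\bigl(1+O(1/d)\bigr).
\end{align}

An imperfect model must trade errors in one moment against errors in another, so one wants to know the price $\D$ puts on each. Langmore~\cite[Proposition 3.1]{L} answered this when $X$ and $Y$ have a scale $\lambda$ much larger than their difference. He showed that the difference of means $\mu$ enters $\D^2$ at order $\lambda^{-1}$, and the difference of covariances $\Delta$ at order $\lambda^{-3}$. His remainder is $O(\lambda^{b-4})$ for some $b\in(0,1)$. Under spherical symmetry, $\Delta$ enters through $2\|\Delta\|_F^2+\trace(\Delta)^2$.

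That result stops at two terms, needs bounds on five derivatives of $F/G$ and $G/F$, and does not track $d$ in the remainder. It therefore does not apply to the usual situation of standardized data in high dimension. Yet the experiments in~\cite{L}, run at unit scale in dimensions $16$ to $64$, mostly agree with the formula.

Theorem~\ref{thm:main} explains why. It compares $\D$ with an explicit quantity $\D_k$, whose square is a positive quadratic form in the moment differences of order at most $k$. Suppose $X$ and $Y$ differ in a weakly dependent component of unit variance, and $\|\mu\|^2+|\trace\Delta|=O(\sqrt d)$. Then the theorem gives
\begin{align}\label{eq:rough}
\frac{|\D-\D_k|}{(\lambda\sqrt d)^{1/2}}\le\frac{C_k}{(\lambda d^{1/4})^{k+1}}\qquad\text{for all }\lambda\ge1,\ d\ge1 .
\end{align}
Neither exponent can be improved, for any $k$. There are four main consequences.
\begin{itemize}
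\item Langmore's two-term formula holds with remainder $O(\lambda^{-5})$ under five moments. In the setting of~\eqref{eq:rough} the remainder is $O(\lambda^{-5}d^{-1})$, which is optimal.
\item The spherical formula holds in high dimension with no symmetry and no large scale. For example, it gives the exact asymptotic cost of errors in the correlations as soon as $\|\Delta\|_F\to\infty$.
\item For nearby well-conditioned log-concave distributions, taking $k$ of order $\sqrt d$ gives relative to the natural scale an error $e^{-c\sqrt d}$.
\item Among isotropic log-concave pairs with $k\ge2$ matching moments, the largest value of $\D^2$ has order $d^{1/2-n}$, where $n=\lceil(k+1)/2\rceil$.
\end{itemize}

Other work in high dimension has mostly expanded the kernel $\|x-y\|$ around its typical value~\cite{CZ,GS,YZ}. The closest is that of Yan and Zhang~\cite{YZ}, who treat affine images of vectors with independent entries. With eight moments, their second-order expansion of $\D^2$ has error $O(1/d)$. With $4(k+1)$ moments, of which $k$ match, and a further assumption on the moment tensors, they obtain $\D^2=O(d^{5/2-2n})$. Our last item shows that this rate fails without independence once $k\ge4$.

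Up to a constant, $\D^2$ is also the mean squared $L^2$ distance between distribution functions of random marginals. Bobkov, Chistyakov and G\"otze~\cite{BCG} expanded this distance in the context of normal approximation. Klartag~\cite[Theorem 1.3]{K} proved the bound $\D^2\le Cd^{-3/2}$ between an isotropic log-concave vector and the Gaussian, which is the upper bound in our last item for $k=2$. In fixed dimension, Chen and Niles-Weed~\cite{CNW} showed that the first unmatched moment governs Wasserstein distances and $f$-divergences after heavy Gaussian smoothing.

Our expansion is a Gram--Charlier series. A one-dimensional truncation of this series was used to approximate the energy distance in~\cite{HL}. The two quantities in our remainder are higher-moment versions of those in the projection theorems of Diaconis and Freedman~\cite{DF} and Reeves~\cite{R}. One step of the proof iterates the Poincar\'e inequality, an idea from higher-order concentration of measure~\cite{AW,BGS}.

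Section~\ref{sec:intuition} explains the factor $d^{1/4}$. Section~\ref{sec:main} contains the expansion, its consequences, and their proofs. Sharpness is proved in Section~\ref{sec:sharp}.

\section{Intuition from random projections}\label{sec:intuition}

Let $g\sim\calN(0,I_d)$, and take $\theta=g/\|g\|$, which is independent of $\|g\|$. Since $\gamma_d=\E\|g\|/\sqrt{2\pi}$, substituting $r=t\|g\|$ in~\eqref{eq:norm} gives
\begin{align}\label{eq:gaussnorm}
\|f\|_\calH^2=\frac1{\sqrt{2\pi}}\int_0^\infty\E|f(tg)|^2\frac{\dd t}{t^2}.
\end{align}
The Hermite polynomials of variance $v\ge0$ are defined by
\begin{align}\label{eq:gen}
e^{ity}=e^{-t^2v/2}\sum_{j\ge0}\frac{(it)^j}{j!}\He_j(y;v).
\end{align}
Write $I_j(x):=\He_j(g\cdot x;\|x\|^2)$. This variable is orthogonal to all polynomials in $g$ of degree less than $j$, and~\cite[Chapter 3]{J}
\begin{align}\label{eq:orth}
\E\{I_j(x)I_j(y)\}=j!\,(x\cdot y)^j.
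\end{align}

Now picture $x,y$ as independent draws of a centered $M$-dependent sequence with unit variance. At overall scale $\lambda$, the relevant frequencies in~\eqref{eq:gaussnorm} are $t\approx1/(\lambda\sqrt d)$. A plain Taylor series of $e^{itg\cdot x}$ gains $t\|x\|\approx1/\lambda$ per order, so it is useful only for large $\lambda$.

Use instead~\eqref{eq:gen} with $v=\|x\|^2$, and average over $x$. By~\eqref{eq:orth}, each order now gains $t|x\cdot y|^{1/2}$. Expanding the prefactor around $\|x\|^2=d$ gains $t^2\bigl|\|x\|^2-d\bigr|$ every two orders. Both $x\cdot y$ and $\|x\|^2-d$ are centered sums of size $\sqrt d$. Each order should therefore gain $1/(\lambda d^{1/4})$, as in~\eqref{eq:rough}. To make this a proof, we must control large $t$, atypical $x$, and a common part of $X$ and $Y$ that has no symmetry.

\section{All moments of the Fourier representation}\label{sec:main}

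\subsection{Statement of results}

Throughout, $C,c>0$ are absolute constants that may change between lines, and subscripts show any dependence on parameters. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\phi_Z$ for the characteristic function of $Z$.

\begin{assumptions}\label{ass}
Fix integers $d,k\ge1$ and put $p=k+1$.
\begin{enumerate}[label=(\roman*)]
\item Common part: $X\sim Z+A$ and $Y\sim Z+B$, where $Z,A,B$ are independent, $\E\|Z\|<\infty$, and $\E A=-\E B=\mu/2$. The vector $Z$ may be constant.
\item Moments: $A$ and $B$ have finite moments of order $p$. Put
\[
\Delta:=\Cov A-\Cov B,\qquad \Sigma:=\tfrac12(\Cov A+\Cov B),\qquad \sigma^2:=\trace(\Sigma)/d.
\]
\item Scale: $\lambda:=\max(\sigma,\lambda_Z)>0$, where $H:=|\phi_Z|^2$ and
\[
\lambda_Z:=\Bigl(\int_0^\infty\E\{H(r\theta)^2\}\,r^{4p-1}\dd r\Bigr)^{-1/(4p)}.
\]
If the integral diverges, $\lambda_Z=0$.
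\item (Optional) Poincar\'e inequality: $\sigma>0$, and $\Var f(A)\le K\sigma^2\,\E\|\nabla f(A)\|^2$ for all locally Lipschitz $f$, and likewise for $B$. Necessarily $K\ge1$.
\end{enumerate}
\end{assumptions}

Let $\nu$ be the law of $A$ minus the law of $B$. The Hermite moment differences
\begin{align*}
\delta_m(\omega):=\int\He_m(\omega\cdot x;\sigma^2\|\omega\|^2)\dd\nu(x)
\end{align*}
are homogeneous polynomials of degree $m$. Let $\kappa$ be the difference of the third central moment tensors of $A$ and $B$. Put $\kappa(\theta):=\sum\kappa_{ijl}\theta_i\theta_j\theta_l$ and $\Sigma_0(\theta):=\theta\cdot(\Sigma-\sigma^2I)\theta$. Then $\delta_0=0$, and on the sphere
\begin{align}\label{eq:first}
\delta_1=\theta\cdot\mu,\qquad\delta_2=\theta\cdot\Delta\theta,\qquad
\delta_3=\kappa(\theta)+\tfrac14(\theta\cdot\mu)^3+3(\theta\cdot\mu)\Sigma_0(\theta).
\end{align}
The expansion of order $k$ is the number $\D_k\ge0$ given by
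\begin{align}\label{eq:Dk}
\begin{split}
\D_k^2:={}&\gamma_d\int_0^\infty e^{-\sigma^2r^2}\,\E\biggl\{H(r\theta)\Bigl|\sum_{m=1}^k\frac{(ir)^m}{m!}\delta_m(\theta)\Bigr|^2\biggr\}\frac{\dd r}{r^2}\\
={}&\gamma_d\sum_{\substack{1\le l,m\le k\\ l+m\text{ even}}}\frac{(-1)^{(l-m)/2}}{l!\,m!}\int_0^\infty r^{l+m-2}e^{-\sigma^2r^2}\,\E\{H(r\theta)\delta_l(\theta)\delta_m(\theta)\}\dd r.
\end{split}
\end{align}
The remainder is measured by
\begin{align}\label{eq:eps}
\eps_p:=\int\Bigl(\Bigl|\frac{\|x\|^2}d-\sigma^2\Bigr|+\frac{p\sigma^2}{\sqrt d}\Bigr)^{p/2}\dd|\nu|(x)
+\Bigl(\iint\Bigl|\frac{x\cdot y}d\Bigr|^p\dd|\nu|(x)\dd|\nu|(y)\Bigr)^{1/2},
\end{align}
which vanishes when $A\sim B$. For a simpler bound, let $V,V'$ be independent draws from the equal mixture of the laws of $A$ and $B$. Since $|\nu|$ is at most twice this mixture,
\begin{align}\label{eq:rho}
\eps_p\le4\rho_p^{p/2},\qquad
\rho_p:=\biggl\|\,\Bigl|\frac{\|V\|^2}d-\sigma^2\Bigr|+\frac{p\sigma^2}{\sqrt d}\biggr\|_{p/2}+\Bigl\|\frac{V\cdot V'}d\Bigr\|_p .
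\end{align}
The number $\rho_p$ is finite under (ii), and is nondecreasing in $p$.

\begin{theorem}[Expansion to all orders]\label{thm:main}
Under (i)--(iii) of Assumptions~\ref{ass},
\begin{align*}
|\D(X,Y)-\D_k|\le C^k\,\frac{d^{1/4}\,\eps_{k+1}}{\lambda^{k+1/2}} .
\end{align*}
\end{theorem}

The sum in~\eqref{eq:Dk} has terms of both signs. Nevertheless, different orders cannot cancel.

\begin{proposition}[No cancellation]\label{prop:two}
Assume (i)--(iii), and that $\Lambda^2:=\sigma^2+\trace(\Cov Z)/d$ is finite. Then
\begin{align*}
c_k\sqrt d\sum_{m=1}^k\frac{\E\,\delta_m(\theta)^2}{\Lambda^{2m-1}}\le\D_k^2\le C_k\sqrt d\sum_{m=1}^k\frac{\E\,\delta_m(\theta)^2}{\lambda^{2m-1}}.
\end{align*}
\end{proposition}

The first corollary concerns large scale. After rescaling $r$, its main term is exactly the expansion in~\cite[Proposition 3.1]{L}.

\begin{corollary}[Large scale]\label{cor:scale}
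Assume (i)--(iii) with $k=4$, and $\lambda_Z^2\ge\max(\sigma^2,\rho_5)$. Put
$\Psi(\theta):=\frac1{12}\bigl[3(\theta\cdot\Delta\theta)^2-(\theta\cdot\mu)^4-4(\theta\cdot\mu)\kappa(\theta)\bigr]$. Then
\begin{align*}
\biggl|\D^2(X,Y)-\gamma_d\int_0^\infty\E\Bigl\{|FG|(r\theta)\bigl[(\theta\cdot\mu)^2+r^2\Psi(\theta)\bigr]\Bigr\}\dd r\biggr|\le C\,\frac{\sqrt d\,\rho_5^3}{\lambda^5}.
\end{align*}
\end{corollary}

The second corollary uses no common part at all. Put
\begin{align*}
Q:=\frac1{\sqrt{8d}}\biggl[\frac{\|\mu\|^2}\sigma+\frac{2\|\Delta\|_F^2+\trace(\Delta)^2}{8d\,\sigma^3}\biggr],
\qquad\eta:=\Bigl(\frac Q{\sigma\sqrt d}\Bigr)^{1/2}.
\end{align*}

\begin{corollary}[Large dimension]\label{cor:dim}
Assume (i)--(iv) with $Z$ constant.
\begin{enumerate}[label=(\alph*)]
\item If $K\le d$ and $\eta\le1$, then
\[
\bigl|\D(X,Y)-\sqrt Q\bigr|\le C(\sigma\sqrt d)^{1/2}\Bigl(\frac Kd+\eta^2\Bigr).
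\]
In particular, $\D^2/Q\to1$ whenever $K/d\ll\eta\ll1$.
\item There is an absolute $c_0>0$ such that, if $\eta\le c_0$ and $k=\lfloor c_0\sqrt{d/K}\rfloor\ge1$, then
\[
|\D(X,Y)-\D_k|\le(\sigma\sqrt d)^{1/2}\,2^{-k}.
\]
\end{enumerate}
\end{corollary}

\subsection{On satisfying Assumptions~\ref{ass}}\label{sec:satisfy}

Every pair $X,Y$ with $p$ moments, not both constant, satisfies (i)--(iii): take $Z=(\E X+\E Y)/2$. The laws may be discrete, and $F,G$ may vanish.

A random common part improves the bound when it is large. We have $\lambda_{aZ}=a\lambda_Z$ for $a>0$, and $\lambda_Z=c_pa$ for $Z\sim\calN(0,a^2I)$. For $d>4p$, let $\tilde Z=Z_1+Z_2-Z_3-Z_4$ be formed from independent copies of $Z$. Integrating the identity $\E H(tg)^2=\E e^{-t^2\|\tilde Z\|^2/2}$ against $t^{4p-1}$ gives
\[
\lambda_Z^{-4p}=C_p\,\E\|\tilde Z\|^{-4p}\big/\E\|g\|^{-4p}.
\]
So in high dimension, a lower bound on $\lambda_Z$ is just a small-ball estimate.

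Condition (iv) covers log-concave laws. The recently proved Kannan--Lov\'asz--Simonovits (KLS) inequality~\cite[Theorem 1.1]{BKL}, see also~\cite{BK}, states that a log-concave vector $A$ has Poincar\'e constant at most $C\|\Cov A\|_{\mathrm{op}}$. We use it only to pass from log-concavity to (iv).

\begin{lemma}\label{lem:rho}
Under (iv), for every $p\ge2$,
\[
\rho_p\le C\sigma^2\Bigl(p\sqrt{K/d}+p^2K/d\Bigr)+C\,\frac{\|\mu\|^2+|\trace\Delta|}d .
\]
\end{lemma}
\begin{proof}
Scale so that $\sigma=1$. Let $U,U'$ be independent, each distributed as $A-\E A$ or as $B-\E B$. Then $\E\|U\|^2=d\pm\frac12\trace\Delta\le2d$. The Poincar\'e inequality implies $\|f(U)-\E f(U)\|_p\le Cp\sqrt K$ for $1$-Lipschitz $f$~\cite[Section 4.4]{BGL}. Apply this to the Euclidean norm, and then to linear functions conditionally on $U'$. We get
\[
\bigl\|\|U\|^2-\E\|U\|^2\bigr\|_{p/2}+\|U\cdot U'\|_p\le C(p\sqrt{Kd}+p^2K),
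\qquad\|\mu\cdot U\|_p\le C(p^2K+\|\mu\|^2).
\]
Now insert $V=U\pm\mu/2$ and $V'=U'\pm\mu/2$ in~\eqref{eq:rho}.
\end{proof}

Suppose instead that $A,B$ are $M$-dependent sequences whose centered coordinates have $L^p$ norm at most $K_0\sigma$, for some $p\ge4$. Each of the three sums in the last display splits into $M+1$ sums of independent terms. The Marcinkiewicz--Zygmund inequality then gives Lemma~\ref{lem:rho} for this $p$, with $K$ depending only on $p,M,K_0$.

The hypotheses of~\cite{L} concern $F/G=e^W$, so they are not formally comparable with a large common part. The Gaussian examples checked there do have this form. In fixed dimension, the power $\lambda^{-5}$ can also be reached directly from those hypotheses. Let $\mathcal B(r)$ bound five derivatives of $e^{\pm W}$ on the ball of radius $r$. Near zero, $2\sinh(W/2)$ is within $O(r^5)$ of a polynomial that vanishes at zero and has even squared modulus. So its squared modulus is $r^2(\theta\cdot\mu)^2+r^4\Psi(\theta)+O(r^6)$. The remainder in~\cite{L} is therefore at most a constant times
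\[
\int_0^\infty\E|FG|(r\theta)\,\min(r^2,r^4)\,\mathcal B(r)\dd r ,
\]
where the bound used there has $r^3$ in place of the minimum. The main difficulty in Theorem~\ref{thm:main} is the dependence on $d$.

\subsection{Interpretation and applications}

\subsubsection{The price of each moment}
Write $\delta_m(\omega)=\langle T_m,\omega^{\otimes m}\rangle$ with $T_m$ a symmetric tensor. Expanding powers in Hermite polynomials and using~\eqref{eq:orth} gives
\begin{align}\label{eq:sphere}
\E\,\delta_m(\theta)^2=\frac1{d(d+2)\cdots(d+2m-2)}\sum_{0\le b\le m/2}\frac{(m!)^2}{4^b(b!)^2(m-2b)!}\,\|\trace^bT_m\|_F^2,
\end{align}
where $\trace^b$ contracts $b$ pairs of indices. For $m=2$ the sum is $2\|\Delta\|_F^2+\trace(\Delta)^2$. When $\Lambda$ and $\lambda$ are comparable, Proposition~\ref{prop:two} extends this pattern to all orders. The squared norms of $T_m$ and of each of its partial traces all carry a weight of order $(\lambda^2d)^{1/2-m}$. No symmetry of $Z$ is needed.

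\subsubsection{Errors in the correlations}
Suppose the forecast has the correct means and marginal variances, and $K$ is bounded. Then $\eta$ has order $\|\Delta\|_F/(d\sigma^2)=O(d^{-1/2})$. Corollary~\ref{cor:dim}(a) gives
\begin{align*}
\D^2(X,Y)=(1+o(1))\,\frac{\|\Delta\|_F^2}{8\sqrt2\,\sigma^3d^{3/2}}\qquad\text{whenever }\|\Delta\|_F/\sigma^2\to\infty .
\end{align*}
The same holds for $M$-dependent sequences with bounded fourth moments, as noted after the proof. An additive error $O(1/d)$ in $\D^2$ would only reach $\|\Delta\|_F\gg d^{1/4}$ at unit variance. Our threshold cannot be lowered. By Theorem~\ref{thm:sharp}(b), higher moments alone can contribute an amount of order $\sigma d^{-3/2}$ to $\D^2$.

\subsection{Proof of Theorem~\ref{thm:main}}

In the next three lemmas, $p\ge1$ and $\sigma\ge0$ are arbitrary, and $\nu$ is any finite signed measure with $p$ moments. Put
\begin{gather*}
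\tau:=d\sigma^2,\qquad a:=p\sigma^2\sqrt d,\qquad s(x):=\|x\|^2-\tau,\qquad S(x):=|s(x)|+a,\\
\xi:=\sigma^2\|g\|^2-\tau,\qquad
\calM:=d^{p/2}\eps_p=\int S^{p/2}\dd|\nu|+\Bigl(\iint|x\cdot y|^p\dd|\nu|\dd|\nu|\Bigr)^{1/2}.
\end{gather*}

Gaussian hypercontractivity~\cite[Chapter 5]{J} states that $\|P(g)\|_q\le(q-1)^{m/2}\|P(g)\|_2$ for $q\ge2$ and polynomials $P$ of degree at most $m$. In particular, $\|\xi\|_q\le12a$ for $q\le8p$. If $P$ is homogeneous of degree $m$, the independence of $\|g\|$ and $\theta$ gives
\begin{align}\label{eq:hyper}
\|P(\theta)\|_q\le(q-1)^{m/2}\|P(\theta)\|_2,\qquad d^{m/2}\|P(\theta)\|_q\le\|P(g)\|_q .
\end{align}
Also, if $0\le j\le p$ and $|f|\le S^{(p-j)/2}$, then~\eqref{eq:orth} and H\"older's inequality give
\begin{align}\label{eq:holder}
\Bigl\|\int fI_j\dd\nu\Bigr\|_2^2\le j!\iint\bigl(S(x)S(y)\bigr)^{(p-j)/2}|x\cdot y|^j\dd|\nu|\dd|\nu|\le j!\,\calM^2 .
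\end{align}

\begin{lemma}[Coefficients]\label{lem:coef}
For $0\le m\le p$, we have $a^{(p-m)/2}\|\delta_m(g)\|_8\le C^p\sqrt{m!}\,\calM$. In particular, $\|\delta_p(\theta)\|_8\le C_p\eps_p$.
\end{lemma}
\begin{proof}
Compare coefficients of $t^m$ in
$e^{itg\cdot x+t^2\sigma^2\|g\|^2/2}=e^{t^2\xi/2}e^{-t^2s(x)/2}\sum_j(it)^jI_j(x)/j!$,
and integrate in $x$. This gives
\begin{align}\label{eq:coef}
\delta_m(g)=\sum_{j+2b+2n=m}\frac{m!}{j!\,b!\,n!}\Bigl(-\frac\xi2\Bigr)^n\int\Bigl(\frac s2\Bigr)^bI_j\dd\nu .
\end{align}
We have $\|\xi^n\|_{16}\le(12a)^n$ and $a^{(p-m)/2+n}|s|^b\le S^{(p-j)/2}$. Bound the integral in $L^{16}$ by hypercontractivity and~\eqref{eq:holder}. After multiplication by $a^{(p-m)/2}$, each summand has $L^8$ norm at most
\[
C^p\sqrt{m!}\,\Bigl(\frac{m!}{j!\,b!\,b!\,n!\,n!}\Bigr)^{1/2}\calM\le C^p\sqrt{m!}\;5^{m/2}\calM .
\]
There are at most $(p+1)^2$ summands. The last claim follows from~\eqref{eq:hyper}.
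\end{proof}

Fix $t>0$ and put $t_*:=\min(t,\tau^{-1/2})$. For $\ell\ge1$, define a Taylor polynomial at $v=\tau$ and its remainder by
\[
P_\ell(v):=e^{-t^2\tau/2}\sum_{0\le2b<\ell}\frac{(-t^2(v-\tau)/2)^b}{b!},\qquad J_\ell(v):=e^{-t^2v/2}-P_\ell(v).
\]
The point of the next lemma is that its bounds stop growing at $t=\tau^{-1/2}$.

\begin{lemma}[Radial remainder]\label{lem:radial}
Let $j+\ell=p$ with $j\ge0$ and $\ell\ge1$. Then
\begin{align*}
\frac{t^j}{\sqrt{j!}}|J_\ell(v)|&\le C^pt_*^p|v-\tau|^{\ell/2}&&\text{if }v\ge\tau/2,\\
v^{j/2}\frac{t^j}{\sqrt{j!}}|J_\ell(v)|&\le C^pt_*^p|v-\tau|^{p/2}&&\text{if }0\le v<\tau/2.
\end{align*}
\end{lemma}
\begin{proof}
Put $w=\min(v,\tau)$ and $z=t^2|v-\tau|/2$. Taylor's theorem gives $|J_\ell(v)|\le e^{-t^2w/2}z^n/n!$ for $n=\lceil\ell/2\rceil$. Twice this bound holds for $n=\lfloor\ell/2\rfloor$: when $\ell$ is odd, estimate the last term of $P_\ell$ separately. Multiply the two bounds, and use $\lceil\ell/2\rceil!\,\lfloor\ell/2\rfloor!\ge2^{-\ell}\ell!$ and $j!\,\ell!\ge2^{-p}p!$. We obtain
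\begin{align}\label{eq:radial}
\frac{t^{2j}}{j!}J_\ell(v)^2\le2^{p+1}\frac{t^{2p}e^{-t^2w}}{p!}|v-\tau|^\ell\le2^{p+1}\min(t^2,1/w)^p\,|v-\tau|^\ell .
\end{align}
This proves the first claim.

Now let $v<\tau/2$, so that $v\le|v-\tau|$. If $t=t_*$, the second claim follows from~\eqref{eq:radial}. Otherwise $t_*=\tau^{-1/2}$. All terms of the Taylor series are positive, so $0\le J_\ell(v)\le e^{-t^2v/2}$. The left side of the claim is then at most
\[
\bigl((t^2v)^je^{-t^2v}/j!\bigr)^{1/2}\le1\le(2|v-\tau|/\tau)^{p/2}.\qedhere
\]
\end{proof}

\begin{lemma}[Fourier remainder]\label{lem:key}
Let $\hat\nu(\omega)=\int e^{i\omega\cdot x}\dd\nu(x)$ and
\[
R(\omega):=\hat\nu(\omega)-e^{-\sigma^2\|\omega\|^2/2}\sum_{m<p}\frac{i^m}{m!}\delta_m(\omega).
\]
Write $[f]_{q,u}:=\bigl(\int_u^{2u}\E|f(r\theta)|^q\dd r/r\bigr)^{1/q}$. Then, for all $t,u>0$,
\[
\|R(tg)\|_2\le C^pt_*^p\calM,\qquad\|R(tg)\|_4\le C^pt^p\calM,\qquad[R]_{4,u}\le C^pu^p\eps_p .
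\]
\end{lemma}
\begin{proof}
By~\eqref{eq:gen}, the sum $\sum_{j<p}\frac{(it)^j}{j!}\He_j(y;v)P_{p-j}(v)$ equals $e^{-t^2\tau/2}$ times the Taylor polynomial of degree $p-1$ in $t$ of $e^{ity+t^2\tau/2}$. Hence it does not depend on $v$. Take $y=g\cdot x$, and equate its values at $v=\|x\|^2$ and at $v=\sigma^2\|g\|^2$. After integration in $x$, this gives $R(tg)=R_1+R_2-R_3$, where
\begin{align*}
R_1&=\hat\nu(tg)-\sum_{j<p}\frac{(it)^j}{j!}\int e^{-t^2\|x\|^2/2}I_j(x)\dd\nu(x),\\
R_2&=\sum_{j<p}\frac{(it)^j}{j!}\int J_{p-j}(\|x\|^2)I_j(x)\dd\nu(x),\\
R_3&=\sum_{m<p}\frac{(it)^m}{m!}J_{p-m}(\sigma^2\|g\|^2)\,\delta_m(g).
\end{align*}

\emph{The term $R_1$ in $L^2$.} Put $w=(\|x\|^2+\|y\|^2)/2\ge|x\cdot y|$. By~\eqref{eq:gen} and~\eqref{eq:orth},
\[
\|R_1\|_2^2=\iint e^{-t^2w}\sum_{j\ge p}\frac{(t^2x\cdot y)^j}{j!}\dd\nu\dd\nu
\le\iint|x\cdot y|^p\min(t^2,1/w)^p\dd|\nu|\dd|\nu| .
\]
Here we used $|x\cdot y|^j\le|x\cdot y|^pw^{j-p}$ and $\sum_{j\ge p}z^j/j!\le e^z\min(1,z^p)$. Where $w\ge\tau/4$, the last integrand is at most $4^pt_*^{2p}|x\cdot y|^p$. Where $w<\tau/4$, both $S(x)$ and $S(y)$ exceed $\tau/2$. There the integrand is at most
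\[
\min(t^2w,1)^p\le(t_*^2\tau)^p\le2^pt_*^{2p}\bigl(S(x)S(y)\bigr)^{p/2}.
\]
Thus $\|R_1\|_2\le C^pt_*^p\calM$.

\emph{The term $R_1$ in $L^4$.} Let $f(g)$ be tensor valued with mean zero, and let $|\cdot|$ denote the Frobenius norm. Apply the Gaussian Poincar\'e inequality to $|f|^2$ and then to $f$:
\[
\E|f|^4\le(\E|f|^2)^2+4\E\{|f|^2|\nabla f|^2\}\le5\|f\|_4^2\|\nabla f\|_4^2 .
\]
So $\|f\|_4\le\sqrt5\|\nabla f\|_4$ when these norms are finite. As a function of $g$, $R_1$ is $C^p$ with derivatives of polynomial growth, and it is orthogonal to polynomials of degree less than $p$. Integration by parts gives $\E\nabla^jR_1=0$ for $j<p$. Moreover, for every $g$,
\[
|\nabla^pR_1|^2=t^{2p}\iint e^{itg\cdot(x-y)}(x\cdot y)^p\dd\nu\dd\nu\le t^{2p}\calM^2 .
\]
Iterating $p$ times gives $\|R_1\|_4\le5^{p/2}t^p\calM$.

\emph{The term $R_2$.} Split the $j$th integral at $\|x\|^2=\tau/2$. On the outer part, use the first bound of Lemma~\ref{lem:radial} and~\eqref{eq:holder}. On the inner part, use Minkowski's inequality, the identity $\|I_j(x)\|_2=\sqrt{j!}\,\|x\|^j$, and the second bound of Lemma~\ref{lem:radial}. Each part contributes at most $C^pt_*^p\calM$ in $L^2$. Each is a polynomial in $g$ of degree less than $p$, so hypercontractivity gives $\|R_2\|_4\le C^pt_*^p\calM$.

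\emph{The term $R_3$.} Apply Lemma~\ref{lem:radial} with $v=\sigma^2\|g\|^2=\tau+\xi$. When $v<\tau/2$, we have $\delta_m(g)=(v/\tau)^{m/2}d^{m/2}\delta_m(\theta)$ and $|\xi|\le\tau$. In both cases of that lemma, the $m$th summand therefore has modulus at most
\[
C^pt_*^p\,\frac{|\delta_m(g)|+d^{m/2}|\delta_m(\theta)|}{\sqrt{m!}}\,|\xi|^{(p-m)/2}.
\]
The last factor has $L^8$ norm at most $(12a)^{(p-m)/2}$. H\"older's inequality, \eqref{eq:hyper} and Lemma~\ref{lem:coef} give $\|R_3\|_4\le C^pt_*^p\calM$. The first two claims follow.

\emph{Return to the sphere.} The variable $\chi=\|g\|/\sqrt d$ lies in $[1/2,2]$ with probability at least an absolute constant $c$. On that event, $[\chi u/2,4\chi u]$ contains $[u,2u]$. Hence
\[
c\,[R]_{4,u}^4\le\int_{u/2}^{4u}\E\bigl|R(rg/\sqrt d)\bigr|^4\frac{\dd r}r\le C^pu^{4p}d^{-2p}\calM^4 ,
\]
which is the third claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
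We have $\D=\|\phi_Z\hat\nu\|_\calH$ and $\D_k=\|\phi_Z(\hat\nu-R)\|_\calH$. So it suffices to show
\[
\|\phi_ZR\|_\calH^2\le C^p\sqrt d\,\lambda^{1-2p}\eps_p^2 .
\]
If $\lambda=\sigma$, use $|\phi_Z|\le1$, \eqref{eq:gaussnorm}, and the first claim of Lemma~\ref{lem:key}:
\[
\|\phi_ZR\|_\calH^2\le C^p\calM^2\int_0^\infty t_*^{2p}\frac{\dd t}{t^2}\le2C^p\calM^2\tau^{1/2-p}=2C^p\sqrt d\,\sigma^{1-2p}\eps_p^2 .
\]
If $\lambda=\lambda_Z$, then $H\le1$ and the definition of $\lambda_Z$ give
\begin{align}\label{eq:decay}
[H]_{2,u}\le\min\bigl(1,(\lambda u)^{-2p}\bigr).
\end{align}
Split~\eqref{eq:norm} at the points $u=2^n/\lambda$, $n\in\mathbb Z$. By Cauchy--Schwarz and the third claim of Lemma~\ref{lem:key},
\[
\|\phi_ZR\|_\calH^2\le\gamma_d\sum_uu^{-1}[H]_{2,u}[R]_{4,u}^2
\le C^p\sqrt d\,\eps_p^2\sum_uu^{2p-1}\min\bigl(1,(\lambda u)^{-2p}\bigr).
\]
The last sum is at most $3\lambda^{1-2p}$.
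\end{proof}

\subsection{Proofs of the proposition and corollaries}

For $0\le n\le2p-2$,
\begin{align}\label{eq:weight}
\int_0^\infty r^ne^{-\sigma^2r^2}\|H(r\theta)\|_2\dd r\le C_p\lambda^{-n-1}.
\end{align}
This follows from $H\le1$ if $\lambda=\sigma$, and from summing~\eqref{eq:decay} over dyadic $u$ otherwise. By Cauchy--Schwarz and~\eqref{eq:hyper}, for $1\le m\le p$,
\begin{align}\label{eq:term}
\bigl\|\phi_Z\,e^{-\sigma^2\|\omega\|^2/2}\,\delta_m\bigr\|_\calH\le C_p\,d^{1/4}\lambda^{1/2-m}\|\delta_m(\theta)\|_2 .
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
The upper bound follows from~\eqref{eq:term}. For the lower bound, put $N(\theta)=\sum_{m=1}^k\Lambda^{-2m}\delta_m(\theta)^2$. By~\eqref{eq:hyper}, $\|N\|_2\le3^k\E N$. Let $\mathcal G$ be the event $\theta\cdot\Cov(Z)\theta\le4\cdot9^k\Lambda^2$. By Markov's inequality its complement has probability at most $9^{-k}/4$. Cauchy--Schwarz then gives $\E\{N1_{\mathcal G}\}\ge\frac12\E N$.

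Next, $H(r\theta)=\E_{Z,Z'}\cos(r\theta\cdot(Z-Z'))\ge1-r^2\theta\cdot\Cov(Z)\theta$. So $e^{-\sigma^2r^2}H(r\theta)\ge1/2$ on $\mathcal G$ whenever $r\Lambda\le u_0:=3^{-k}/4$. The functions $u,\dots,u^k$ are linearly independent in $L^2((0,u_0),u^{-2}\dd u)$. Hence, for every $\theta$,
\[
\int_0^{u_0/\Lambda}\Bigl|\sum_{m=1}^k\frac{(ir)^m}{m!}\delta_m(\theta)\Bigr|^2\frac{\dd r}{r^2}\ge c_k\Lambda N(\theta).
\]
Integrating over $\mathcal G$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scale}]
Write $\rho=\rho_5\le\lambda^2$, and call an error \emph{admissible} if it is at most $C\sqrt d\rho^3\lambda^{-5}$. For every $q\ge2$,
\begin{align}\label{eq:sizes}
\|\delta_m(\theta)\|_q\le C_q\rho^{m/2}\quad(1\le m\le4),\qquad\|\Sigma_0(\theta)\|_q\le C_q\rho_2\le C_q\rho .
\end{align}
The first bound is Lemma~\ref{lem:coef} with $p=m$, together with~\eqref{eq:rho} and~\eqref{eq:hyper}. The second follows from~\eqref{eq:hyper} and
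$\E\Sigma_0(\theta)^2\le2\|\Sigma\|_F^2/d^2\le2\E(V\cdot V')^2/d^2$.

By~\eqref{eq:term}, $\D_4\le Cd^{1/4}(\rho/\lambda)^{1/2}$. By the theorem, $|\D-\D_4|\le Cd^{1/4}\rho^{5/2}\lambda^{-9/2}$. So $\D^2-\D_4^2$ is admissible. By~\eqref{eq:weight}, so are the terms of~\eqref{eq:Dk} with $l+m\ge6$. From~\eqref{eq:first},
\[
\tfrac14\delta_2^2-\tfrac13\delta_1\delta_3=\Psi-\delta_1^2\Sigma_0 ,
\]
and in particular $\|\Psi\|_q\le C_q\rho^2$. Adding $-r^4\Sigma_0\Psi$ to the remaining terms is admissible too. Thus, up to an admissible error, $\D^2$ equals
\begin{align}\label{eq:almost}
\gamma_d\int_0^\infty\E\Bigl\{H(r\theta)\,e^{-\sigma^2r^2}(1-r^2\Sigma_0)\,\bigl[\delta_1^2+r^2\Psi\bigr]\Bigr\}\dd r .
\end{align}

It remains to replace the weight by $|FG|=H|\phi_{A+B}|$. Apply Lemmas~\ref{lem:coef} and~\ref{lem:key} to the law of $A+B$, with $2\sigma^2$ in place of $\sigma^2$. This law is centered and has covariance $2\Sigma$. Expanding $\|A+B\|^2$ and $(A+B)\cdot(A'+B')$ shows that it has $\eps_m\le C\rho^{m/2}$ for $m=3,4$. Therefore
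\[
\phi_{A+B}(r\theta)=e^{-\sigma^2r^2}\bigl(1-r^2\Sigma_0(\theta)+ir^3f(\theta)\bigr)+R(r\theta),
\]
with $f$ real, $\|f\|_8\le C\rho^{3/2}$, and $[R]_{4,u}\le Cu^4\rho^2$.

For real $x,y$ we have $\bigl||1+x+iy|-(1+x)\bigr|\le16x^2+|y|^{4/3}$. Indeed, the left side is at most $\min(|y|,y^2)$ if $|x|\le1/2$, and at most $6|x|+|y|$ otherwise. So the function $\mathcal E(r\theta):=|\phi_{A+B}(r\theta)|-e^{-\sigma^2r^2}(1-r^2\Sigma_0(\theta))$ satisfies $[\mathcal E]_{4,u}\le Cu^4\rho^2$. By H\"older's inequality and~\eqref{eq:decay}, the replacement changes~\eqref{eq:almost} by at most
\[
C\sqrt d\sum_{u=2^n/\lambda}u\,\min\bigl(1,(\lambda u)^{-10}\bigr)\,u^4\rho^2\,(\rho+u^2\rho^2)\le C\sqrt d\,\bigl(\rho^3\lambda^{-5}+\rho^4\lambda^{-7}\bigr).
\]
This is admissible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
Scale so that $\lambda=\sigma=1$. For $\eta\le1$ we have $(\|\mu\|^2+|\trace\Delta|)/d\le C\eta$. In case (b), Lemma~\ref{lem:rho} gives $\rho_{k+1}\le Cc_0$. The claim then follows from the theorem and~\eqref{eq:rho}, provided $c_0$ is small enough.

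In case (a), Lemma~\ref{lem:rho} gives $\rho_4^2\le C(K/d+\eta^2)$. The theorem with $k=3$ and~\eqref{eq:term} give
\[
|\D-\D_2|\le Cd^{1/4}\bigl(\rho_4^2+\|\delta_3(\theta)\|_2\bigr).
\]
We have $\|\theta\cdot\mu\|_6\le C\eta$, and $\|\Sigma_0\|_4\le C\rho_4$ as in~\eqref{eq:sizes}. So~\eqref{eq:first} gives $\|\delta_3(\theta)-\kappa(\theta)\|_2\le C(\eta^2+\rho_4^2)$.

To bound $\kappa$, let $U$ be $A-\E A$ or $B-\E B$. By (iv), $\Cov U\preceq KI$ and $\Var\|U\|^2\le8Kd$. Also $\Var(U\cdot TU)\le4K^2\|T\|_F^2$ for symmetric matrices $T$. Cauchy--Schwarz then yields
\[
\|\E U^{\otimes3}\|_F^2=\sum_i\|\E\,U_iU^{\otimes2}\|_F^2\le8K^2d,\qquad\bigl\|\E\{\|U\|^2U\}\bigr\|^2\le8K^2d .
\]
Formula~\eqref{eq:sphere}, applied to the tensor $\kappa$, gives $\|\kappa(\theta)\|_2\le CK/d$. Finally, by~\eqref{eq:Dk} and~\eqref{eq:sphere},
\[
\D_2^2=\gamma_d\biggl[\frac{\sqrt\pi}2\frac{\|\mu\|^2}d+\frac{\sqrt\pi}{16}\,\frac{2\|\Delta\|_F^2+\trace(\Delta)^2}{d(d+2)}\biggr]=Q\,\bigl(1+O(1/d)\bigr).\qedhere
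\]
\end{proof}

For the $M$-dependent sequences of Section~\ref{sec:satisfy} with $p=4$, both $\kappa$ and its trace have $O(d)$ nonzero entries, all bounded. So again $\|\kappa(\theta)\|_2=O(1/d)$, and part (a) holds with $K$ depending only on $M$ and $K_0$.

\section{Verification of sharpness}\label{sec:sharp}

We test the remainder on pairs whose moments agree through degree $k$. For these $\D_k=0$, so the remainder is all of $\D$. A vector is called isotropic if it is centered with covariance $I$.

\begin{theorem}\label{thm:sharp}
Let $L\ge1$, $Z\sim\calN(0,(L^2-1)I)$, $X=Z+A$ and $Y=Z+B$. Let $d\ge d_0(k)$.
\begin{enumerate}[label=(\alph*)]
\item For every $k\ge1$ there are centered $A,B\in\{\pm1\}^d$ such that $\D_k=0$, $\rho_q\le C_{k,q}/\sqrt d$ for all $q$, and
\[
\D(X,Y)\ge c_k\,d^{1/4}L^{-k-1/2}\,d^{-(k+1)/4}.
\]
\item Let $k\ge2$ and $K\ge2$. Over all isotropic $A,B$ that satisfy (iv) and have equal moments through degree $k$,
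\[
c_k\,\frac{d^{1/2-\lceil(k+1)/2\rceil}}{L^{2k+1}}\le\sup\D^2(X,Y)\le C_{k,K}\,\frac{d^{1/2-\lceil(k+1)/2\rceil}}{L^{2k+1}}.
\]
The lower bound is attained with $A$ log-concave and $B$ standard Gaussian.
\end{enumerate}
\end{theorem}

Here $\sigma=1$, $\Lambda=L$, and $\lambda$ is comparable to $L$ with constants depending only on $k$. So (a) matches Theorem~\ref{thm:main} at every order, up to a constant depending on $k$. With $k=2$ it also matches Corollary~\ref{cor:scale}. By the KLS inequality, (b) holds for the class of all isotropic log-concave pairs with constants depending only on $k$.

The upper bound in (b) uses an extra gain at odd orders.

\begin{lemma}\label{lem:odd}
If $A,B$ are isotropic and satisfy (iv), then $\|\delta_m(\theta)\|_2\le C_{m,K}\,d^{-\lceil m/2\rceil/2}$.
\end{lemma}
\begin{proof}
Let $\alpha_j$ be the supremum of $\E\langle T,A^{\otimes j}\rangle^2$ over symmetric tensors with $\|T\|_F=1$. Then $\alpha_0=\alpha_1=1$. By (iv), $\Var\langle T,A^{\otimes j}\rangle\le Kj^2\alpha_{j-1}$. Each $A_i$ is centered with unit variance, so for $j\ge2$ Cauchy--Schwarz gives
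\[
\|\E A^{\otimes j}\|_F^2=\sum_i\|\E\,A_iA^{\otimes(j-1)}\|_F^2\le dKj^2\alpha_{j-2}.
\]
Thus $\alpha_j\le Kj^2(\alpha_{j-1}+d\alpha_{j-2})$, and by induction $\alpha_j\le C_{j,K}d^{\lfloor j/2\rfloor}$. Together with Lemma~\ref{lem:rho}, this gives
\[
\|\E\,s(A)^bA^{\otimes j}\|_F\le\|s(A)^b\|_2\sqrt{\alpha_j}\le C_{b,j,K}\,d^{(b+\lfloor j/2\rfloor)/2}.
\]
The same holds for $B$. By~\eqref{eq:orth}, $\|\int s^bI_j\dd\nu\|_2=\sqrt{j!}\,\|\int s^bx^{\otimes j}\dd\nu\|_F$. Insert these bounds in~\eqref{eq:coef}, using hypercontractivity and $\|\xi^n\|_4\le C_nd^{n/2}$. We get $\|\delta_m(g)\|_2\le C_{m,K}d^{\lfloor m/2\rfloor/2}$, and~\eqref{eq:hyper} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $p=k+1$. Suppose moments agree through degree $k$ and $\rho_{p+2}=O(d^{-1/2})$. Then $\delta_m=0$ for $m<p$, and $\delta_p(\omega)=\int(\omega\cdot x)^p\dd\nu$. Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:two} at order $p+1$ for a lower bound, and at order $p$ for an upper bound. Uniformly in $L\ge1$,
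\begin{align}\label{eq:sandwich}
c_k\|\delta_p(\theta)\|_2-O\bigl(d^{-(p+2)/4}\bigr)\le\frac{\D}{d^{1/4}L^{1/2-p}}\le C_k\|\delta_p(\theta)\|_2+O\bigl(d^{-(p+1)/4}\bigr).
\end{align}
Since $\lceil p/2\rceil/2\le(p+1)/4$, Lemmas~\ref{lem:rho} and~\ref{lem:odd} give the upper bound in (b). It remains to construct pairs with large $\delta_p$.

\emph{Part (a).} Put $N=\lfloor\sqrt{d/p}\rfloor$. Take independent uniform signs $\zeta_{i,n}$ for $i\in\mathbb Z/p\mathbb Z$ and $1\le n\le N$. Let the $i$th block of $A$ consist of the $N^2$ products $\zeta_{i,n}\zeta_{i+1,n'}$, and fill the remaining coordinates with further independent signs. The law of $B$ is obtained by negating the first block.

Then $\|V\|^2=d$. Also $V\cdot V'=\sum_i\pm u_iu_{i+1}+u_*$, where each $u_i$ is a sum of $N$ independent signs and $u_*$ is a sum of at most $d$. Khintchine's inequality gives $\rho_q\le C_{k,q}/\sqrt d$.

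Consider a monomial of degree $m_i$ in block $i$. Its expectation vanishes unless every $m_{i-1}+m_i$ is even. It distinguishes $A$ from $B$ only if, in addition, $m_1$ is odd. Then every $m_i$ is odd, so the degree is at least $p$. Hence moments agree through degree $k$.

For each $(n_1,\dots,n_p)$, the product of the $p$ coordinates $\zeta_{i,n_i}\zeta_{i+1,n_{i+1}}$ equals $1$ for $A$. The corresponding product for $B$ equals $-1$. By~\eqref{eq:sphere}, $\|\delta_p(\theta)\|_2^2\ge c_kN^pd^{-p}\ge c_kd^{-p/2}$. Now~\eqref{eq:sandwich} proves (a).

\emph{Lower bound in (b).} Write $p=2b+j$ with $j\in\{0,1\}$. For $x=(x_1,x')\in\R\times\R^{d-1}$, put $y=(\|x'\|^2-d)/\sqrt d$. Under the standard Gaussian law, $y$ has density $q_d(y)\propto(d+\sqrt d\,y)^{(d-3)/2}e^{-\sqrt d\,y/2}$. On $[-1,1]$, the first two derivatives of $\log q_d$ are bounded uniformly for large $d$. The mass of $[-1,1]$ has a positive limit. So $1/q_d$ is bounded in $C^2[-1,1]$.

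Fix $\psi\in C_c^\infty(-1,1)$ with $\int\psi=1$, and put $h=\psi^{(b)}/q_d$ on $[-1,1]$ and $h=0$ elsewhere. Then $\|h\|_{C^2}\le C_k$, and integration by parts gives
\begin{align}\label{eq:vanish}
\int h(y)y^nq_d(y)\dd y=0\quad(0\le n<b),\qquad\int h(y)y^bq_d(y)\dd y=(-1)^bb! .
\end{align}
Let $B$ be standard Gaussian. Let $A$ have density $1+c_1(\sin x_1)^jh(y)$ with respect to the law of $B$. On the support of $h$, the gradient and Hessian of $y$ have bounded operator norm. So for small $c_1=c_1(k)>0$ this density is positive, and the Hessian of its logarithm has operator norm at most $1/2$. Hence $A$ is log-concave, and it satisfies (iv) with $K=2$ by the Bakry--\'Emery criterion~\cite[Section 4.8]{BGL}.

The spherical average of a monomial of degree $n$ in $x'$ is a polynomial in $y$ of degree at most $n/2$. By~\eqref{eq:vanish}, a monomial with nonzero $\nu$-integral has degree at least $2b$ in $x'$. Since $\sin$ is odd, it also has degree at least $j$ in $x_1$. So moments agree through degree $k\ge2$, and in particular $A$ is isotropic.

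Finally, $\E\{g_1^j(g\cdot x)^p\}=c_p\,x_1^j\|x\|^{2b}$ with $c_p>0$. Write $\|x\|^2=x_1^2+d+\sqrt d\,y$. By~\eqref{eq:vanish}, only the term $d^{b/2}y^b$ of $\|x\|^{2b}$ survives integration against $\nu$. Therefore
\[
\|\delta_p(g)\|_2\ge\bigl|\E\{g_1^j\delta_p(g)\}\bigr|=c_p\,c_1\,b!\;\E\{(g_1\sin g_1)^j\}\;d^{b/2},
\]
and $\E\{g_1\sin g_1\}=e^{-1/2}$. Since $\E\|g\|^{2p}\le C_kd^p$, we get
\[
\|\delta_p(\theta)\|_2\ge c_kd^{(b-p)/2}=c_kd^{-\lceil p/2\rceil/2}.
\]
For large $d$ this dominates the error on the left of~\eqref{eq:sandwich}, which completes the proof.
\end{proof}

\end{document}
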